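\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[small]{titlesec}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\II}{\mathcal{I}}

\title{Root Tracking Through Rate-Distortion Bifurcations:\\
Logarithmically Many Taylor Steps on Fixed Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal test channels of a rate-distortion problem move along a curve as the tradeoff between rate and distortion varies. Agmon's Taylor method follows this curve. Its error guarantee holds away from bifurcations, with problem-dependent constants, and the bound on its cost is hyper-exponential in the method's order.

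We give a Taylor method whose guarantee covers the entire curve, for every problem with finite alphabets and finite distortions. Its output is piecewise polynomial and meets the optimality conditions to within $\eps$ at every value of the Lagrange multiplier, whatever the bifurcations. It takes $O(\log(1/\eps))$ steps of order $O(\log(1/\eps))$, with constants that depend only on the alphabet sizes. In exact real arithmetic, the cost of a step is polynomial in these sizes and nearly linear in the order.

On fixed alphabets the total cost is thus $\log^{2+o(1)}(1/\eps)$. The exponent $2$ is optimal in the worst case for piecewise polynomial output, already with three source letters and two reproduction letters. We also bound the number of steps explicitly, by the alphabet sizes and, alternatively, by the logarithmic length of the tracked path and the least source probability.
\end{abstract}

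\section{Introduction}

A finite rate-distortion (RD) problem consists of a source distribution $p$ on $N$ letters and an $N\times M$ matrix of distortions $0\le d_{ij}<\infty$. Its rate-distortion function $R(D)$ is the least mutual information $I(q)$ of a test channel $q$ whose expected distortion $D(q)$ is at most $D$, \cite{berger}. Without loss of generality, $p_i>0$ and $\min_j d_{ij}=0$ for every $i$.

For a multiplier $\beta\ge0$, write $K_\beta:=(e^{-\beta d_{ij}})$, and set
\begin{equation}\label{eq:basic}
\Phi_\beta(r):=-\sum_i p_i\ln (K_\beta r)_i,\qquad
c_j(r,K):=\sum_i \frac{p_iK_{ij}}{(Kr)_i},\qquad
F_j(r,K):=r_j\big(1-c_j(r,K)\big).
\end{equation}
It is classical \cite{berger,blahut} that $\min_q \big(I(q)+\beta D(q)\big)$ equals the minimum of $\Phi_\beta$ over distributions $r$ on the reproduction letters. A marginal $r$ attains this minimum, or is \emph{optimal}, if and only if $c_j(r,K_\beta)\le1$ for all $j$. Its test channel is $q_{ij}=r_j(K_\beta)_{ij}/(K_\beta r)_i$. We call a marginal \emph{$\eps$-optimal} at $\beta$ if
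\begin{equation}\label{eq:epsopt}
\max_j c_j(r,K_\beta)\le 1+\eps .
\end{equation}
This is Blahut's certificate. It places the test channel within $\eps$ nats of the RD curve.

The map $F(\cdot,K_\beta)$ is the identity minus one Blahut-Arimoto iteration, and optimal marginals are among its roots. The iteration slows down near \emph{bifurcations}, where the optimal support changes, \cite{abot}. Agmon \cite{agmon} proposed to follow a root as $\beta$ varies, using its implicit derivatives up to some order $l$. Theorem 5 there bounds the error by $O(|\Delta\beta|^l)$ for small steps $\Delta\beta$, for as long as all the masses $r_j$ stay above a threshold. The implied constant depends on the problem and on the threshold. Bifurcations are crossed by a heuristic, under the assumption that each is caused by a gradually vanishing mass (Assumption 3 there). Theorem 6 there bounds the cost of a step by an expression that contains the factor $N(M+l)^{3l+5/2}$. For a fixed order, the resulting error falls as a power of the total cost.

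We strengthen both theorems by tracking a slightly different curve. In place of $F=0$, consider
\begin{equation}\label{eq:shift}
F(r,K_\beta)=\mu\one
\end{equation}
for a small $\mu>0$. This equation has exactly one positive solution at each $\beta$. The solution never bifurcates, and it is nearly optimal once normalized. It does turn very sharply near the bifurcations of the original problem, and the main task is to show that these turns are cheap to follow. Our results are as follows.
\begin{itemize}
\item A Taylor method of order $l=O(\log\frac{N+M}{\eps})$ gives an $\eps$-optimal marginal at \emph{every} $\beta\ge0$ in at most $C_{N,M}\,l$ steps, where $C_{N,M}$ depends on neither $p$ nor $d$ (Theorem \ref{thm:main}). Support switches, linear segments of $R(D)$ and non-unique solutions are all allowed. The theorem also gives two explicit bounds on the number of steps.
\item A step costs $O\big(NM(\min\{N,M\}+l\log^2l)\big)$ real operations (Proposition \ref{prop:cost}).
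\item For $N\ge3$ and $M\ge2$, a piecewise polynomial $\eps$-optimal path needs $\Omega(\log^2(1/\eps))$ coefficients in the worst case (Theorem \ref{thm:lower}). On fixed alphabets, our total cost matches this up to a factor of order $(\log\log(1/\eps))^2$.
\end{itemize}
Corollary \ref{cor:errors} converts \eqref{eq:epsopt} to the supremum-norm error used in \cite{agmon}, on compact intervals where the optimal marginal is unique. The constants in that conversion depend on the problem.

The sequel \cite{agmonIB} to \cite{agmon} develops first-order tracking for the information bottleneck. For parametric convex problems in general, grid and differential-equation methods give bounds such as $O(\eps^{-1/2})$ grid points, \cite{giesen,liu,ndiaye}. The closest complexity result known to us is that of Dong, Grigas and Gupta \cite{dong}, who need $O(\log^2(1/\eps)\log\log(1/\eps))$ stochastic gradient iterations. They assume a smooth, strongly convex objective and an analytic solution path, and their constants depend on the path's analytic continuation. An RD solution path generally has corners, and it may have jumps.

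Several ingredients are borrowed. Equation \eqref{eq:shift} is the stationarity condition of a logarithmic barrier, \cite{fiacco}. It is established practice to take a Taylor order proportional to $\log(1/\eps)$ and to read the step size off the coefficients, \cite{jorba}; see \cite{pouly} for complexity bounds in terms of a curve's length. We compute the coefficients with van der Hoeven's relaxed multiplication \cite{hoeven}. Our step count follows Yomdin \cite{yomdin08,yomdin14}, who covers the graph of an algebraic function, outside a few intervals of length $\delta$, by $O(\log(1/\delta))$ analytic charts that shrink towards its complex singularities. Our lower bound realizes his hyperbola example inside an RD problem; cf.\ also \cite{devore} on splines of variable knots and degrees. Multihomogeneous B\'ezout bounds were applied to central paths in \cite{dms}. In the present setting the curve is not algebraic, its exponents are arbitrary reals, and no interval may be omitted. Moreover, the method has to find its own grid, from inexact iterates and without knowing any singularity.

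The paper has three parts. Part \ref{part:how} gives the algorithm and its guarantees. Part \ref{part:ideas} explains why errors stay small and steps stay long, and assembles the main theorem. Part \ref{part:proofs} contains the remaining proofs.

\paragraph*{Notations.}
Source letters are indexed by $i$ and reproduction letters by $j$. We write $n:=N+M$, $P:=\diag(p)$ and $p_{\min}:=\min_ip_i$. The symbol $\|\cdot\|$ is the supremum norm or its operator norm, and $|K|$ is the largest modulus of an entry of $K$. Products and functions of vectors are taken coordinatewise. The letter $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise. Costs count exact arithmetic operations, comparisons and evaluations of elementary functions. Given an accuracy $0<\eps\le\frac12$, we fix
\begin{equation}\label{eq:params}
H:=1000\,n/\eps,\qquad \mu:=1/H,\qquad \eta:=H^{-12},\qquad l:=\lceil 30\log_2H\rceil .
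\end{equation}
These constants are chosen for ease of proof.

\part{How to track a root through bifurcations}\label{part:how}

Section \ref{sec:shift} describes the curve that we follow and its implicit derivatives. Section \ref{sec:reconstruct} turns these into an algorithm and states our results.

\section{The shifted root and its implicit derivatives}\label{sec:shift}

Call $K\in[0,1]^{N\times M}$ a \emph{kernel} if each of its rows contains a $1$. Every $K_\beta$ is a kernel. For a positive vector $r$, not necessarily normalized, we call $w=F(r,K)$ its \emph{level}. Since $\sum_jr_jc_j=1$,
\begin{equation}\label{eq:sum}
\sum_j r_j=1+\sum_j w_j .
\end{equation}
To clear the denominators in $F$, adjoin the variables $\lambda_i=1/(Kr)_i$. For $y=(r,\lambda)\in\CC^n$, define
\begin{equation}\label{eq:G}
G(y,K):=\Big(r\,(\one-K^\top P\lambda),\ \lambda\,(Kr)\Big),\qquad J(y,K):=D_yG(y,K).
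\end{equation}
The equation $F(r,K)=w$ then reads $G(y,K)=(w,\one)$.

\begin{lem}[The positive solution]\label{lem:positive}
Let $K$ be a kernel and $w\in[\mu/2,2\mu]^M$. Then $G(y,K)=(w,\one)$ has exactly one solution with $r>0$. It satisfies
\[
r_j\ge w_j,\qquad \sum_jr_j\le2,\qquad \|y\|\le2H,\qquad \|J(y,K)^{-1}\|\le H^3 .
\]
\end{lem}

We denote the positive solution of \eqref{eq:shift} by $r^\mu_\beta$ and call it the \emph{shifted root}. The bounds of Lemma \ref{lem:positive} involve neither $p$ nor $d$. This is what will make our guarantees uniform.

As $G$ is quadratic in $y$, implicit derivatives can be found without forming any derivative tensor.

\begin{prop}[Cost of implicit derivatives]\label{prop:cost}
Let each entry of $K(t)$ be either $0$ or $e^{-a_{ij}t}$, with $K(t_0)$ a kernel. Let $y_0$ be a positive solution as in Lemma \ref{lem:positive} for $K(t_0)$. The Taylor coefficients $y_1,\dots,y_l$ at $t_0$ of the curve $G(y(t),K(t))=G(y_0,K(t_0))$ through $y_0$ can be computed in
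\begin{equation}\label{eq:cost}
O\big(NM(\min\{N,M\}+l\log^2l)\big)
\end{equation}
operations. This holds for any order $l\ge2$. It also holds at a root of $F=0$ of full support at which $D_rF$ is non-singular.
\end{prop}

The last case is the one in which \cite{agmon} computes derivatives, so \eqref{eq:cost} can replace the hyper-exponential bound given there. Both statements above are proved in Appendix \ref{app:shift}.

\section{Reconstructing the entire solution curve}\label{sec:reconstruct}

\subsection{A Taylor method with adaptive steps}\label{sub:algo}

The distortions may have very different magnitudes, so we treat one scale at a time. Let $\delta_1>\dots>\delta_m$ be the distinct positive entries of $d$, so that $m\le NM$, and put $\delta_0:=\infty$. \emph{Phase} $s$ covers $l/\delta_{s-1}\le\beta\le l/\delta_s$. It uses the time $t:=\beta\delta_s\in[0,l]$ and the kernel
\begin{equation}\label{eq:phase}
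K_{ij}(t):=\begin{cases}e^{-a_{ij}t}&\text{if } a_{ij}:=d_{ij}/\delta_s\le1,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
After the last phase we use the constant kernel that is $1$ where $d_{ij}=0$ and $0$ elsewhere. At every $\beta$, the kernel in use is within $e^{-l}$ of $K_\beta$, entry by entry.

\begin{algorithm}[h]
\caption{Tracking the shifted root}\label{algo}
\begin{algorithmic}[1]
\Require An RD problem $(p,d)$ and an accuracy $\eps$, with $H,\mu,l$ as in \eqref{eq:params}.
\State $r\gets(\frac1M+\mu)\one$.
\For{$s=1,\dots,m$}
\State $t_0\gets l\delta_s/\delta_{s-1}$, and let $K(t)$ be given by \eqref{eq:phase}.
\While{$t_0<l$}
\State $y_0\gets\big(r,\ 1/(K(t_0)r)\big)$. Compute $y_1,\dots,y_l$ by Proposition \ref{prop:cost}.
\State $\rho\gets$ the largest number in $(0,1]$ with $\|y_k\|\rho^k\le5H$ for all $1\le k\le l$.
\State $t_1\gets\min\{t_0+\rho/4,\ l\}$, and $\big(\tilde r(t),\tilde\lambda(t)\big)\gets\sum_{k=0}^ly_k(t-t_0)^k$.
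\State Output $\hat r_\beta:=\tilde r(\beta\delta_s)/(1+M\mu)$ for $\beta\delta_s\in[t_0,t_1]$.
\State $r\gets\tilde r(t_1)$, $t_0\gets t_1$.
\EndWhile
\EndFor
\State Output $\hat r_\beta:=r/(1+M\mu)$ for all $\beta\ge l/\delta_m$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{algo} starts at $\beta=0$, where the shifted root is known exactly. It has no corrector, performs no Blahut-Arimoto iteration, and never tests for a bifurcation. We call the points $t_0$ at which steps begin \emph{grid points}.

\subsection{Guarantees along the whole curve}

Let $V$ be the length, in the supremum norm, of the path $\beta\mapsto\ln r^\mu_\beta$ on $[0,\infty)$.

\begin{thm}[The Taylor method converges uniformly through RD bifurcations]\label{thm:main}
For every finite RD problem and every $0<\eps\le\frac12$, Algorithm \ref{algo} outputs a continuous path $\hat r_\beta$ of distributions, piecewise polynomial of degree at most $l$, which is $\eps$-optimal at every $\beta\in[0,\infty)$. Its number of steps $S$ satisfies all of the following.
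\begin{enumerate}
\item[(a)] $S\le C_{N,M}\;l$, for a constant that depends only on $N$ and $M$.
\item[(b)] $S=O\big(n^6\binom{N+M}{M}\,l^2\big)$.
\item[(c)] $S=O\big(n^7\,l^5\,(1+V)/\sqrt{p_{\min}}\big)$.
\end{enumerate}
\end{thm}

Bound (a) has the best dependence on $\eps$. Bound (b) is polynomial in either alphabet size when the other is fixed, but it is exponential when the two are comparable. Bound (c) shows that such a cost can arise only if some source letter is very rare or the masses keep rising and falling. Indeed, $\mu\le r_{\beta,j}^\mu\le2$. So if each coordinate of the shifted root has at most $k$ intervals of monotonicity, then $V\le Mk\ln(2H)$, and the total cost is polynomial in $N,M,k,1/p_{\min}$ and $\log(1/\eps)$.

We next translate $\eps$-optimality into other measures of error. Write $\hat q_\beta$ for the test channel of $\hat r_\beta$, and $D_{\max}:=\min_j\sum_ip_id_{ij}$. The proof is in Appendix \ref{app:errors}.

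\begin{cor}\label{cor:errors}
The output of Algorithm \ref{algo} has the following properties.
\begin{enumerate}
\item[(i)] $0\le I(\hat q_\beta)-R(D(\hat q_\beta))\le\eps$ for every $\beta\ge 0$, and $D(\hat q_\beta)$ takes every value in $(0,D_{\max}]$.
\item[(ii)] $\|P^{1/2}K_\beta(\hat r_\beta-r_\beta)\|_2\le\sqrt\eps$ for every optimal marginal $r_\beta$. If the columns of $K_\beta$ are linearly independent, then $\|\hat r_\beta-r_\beta\|\le\sqrt\eps/\sigma_\beta$, where $\sigma_\beta$ is the least singular value of $P^{1/2}K_\beta$.
\item[(iii)] For a compact interval $\II\subset(0,\infty)$ there are $A,\theta>0$, depending only on $p,d$ and $\II$, such that each $(\beta,\hat r_\beta)$ with $\beta\in\II$ is within $A\eps^\theta$ of a pair $(\beta',r')$ with $r'$ optimal at $\beta'$. If the optimal marginal is unique at each $\beta\in\II$, then also
\[
\max_{\beta\in\II}\|\hat r_\beta-r_\beta\|\le A\eps^\theta .
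\]
\end{enumerate}
\end{cor}

By (i), the output sweeps the whole RD curve, its linear segments included. A root of full support is optimal, and its Jacobian is $D_rF=\diag(r)K_\beta^\top\diag(p\lambda^2)K_\beta$. The proof of \cite[Theorem 5]{agmon} uses the non-singularity of this matrix, which is the independence required in (ii). Part (iii) extends uniform convergence across every bifurcation at which the solution remains unique. Some such condition is necessary, since no continuous path is uniformly close to one that jumps.

\subsection{The cost-to-error tradeoff}

Fix $N$ and $M$, and put $L:=\ln(1/\eps)$. By Theorem \ref{thm:main}(a) and Proposition \ref{prop:cost}, the entire curve costs $O_{N,M}(L^2\log^2L)$ operations as $\eps\to0$. In other words,
\[
\text{error}\le\exp\big(-\text{cost}^{1/2-o(1)}\big),
\]
uniformly in $p$ and $d$. Define the \emph{size} of a piecewise polynomial path as the sum of $(\text{degree}+1)$ over its pieces. Our output has size $O_{N,M}(L^2)$, and this order cannot be improved.

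\begin{thm}[Lower bound]\label{thm:lower}
Let $N\ge3$ and $M\ge2$. For every small enough $\eps$ there is an $N\times M$ RD problem with the following property. Every path of distributions $\hat r_\beta$ that is piecewise polynomial in $\beta$ and satisfies $\Phi_\beta(\hat r_\beta)\le\min\Phi_\beta+\eps$ on $[\ln2,1]$ has size at least $L^2/3840$. In particular, this applies to $\eps$-optimal paths.
\end{thm}

The knots and degrees are arbitrary here, and the path may be discontinuous. The hard problem depends on $\eps$. See Appendix \ref{app:lower} for the proof.

\part{Why the method works}\label{part:ideas}

After listing the classical results that we use, we show in Section \ref{sec:error} that the step rule is safe. Section \ref{sec:count} shows that it is also efficient.

\section{Preliminaries: tools from analysis and geometry}\label{sec:tools}

There is an absolute constant $0<\alpha<1$ for which the first two statements hold.
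\begin{enumerate}
\item[(T1)] \emph{Schottky's theorem}, \cite[XII.3]{conway}. If $f$ is holomorphic on the unit disc, omits the values $\pm2$, and $|f(0)|\le1$, then $|f(z)|\le2$ for $|z|\le\alpha$.
\item[(T2)] \emph{The two-constants theorem}, \cite[Section 4.3]{ransford}. Let $f$ be holomorphic on the unit disc, with values in a finite-dimensional normed space. Suppose that its norm is at most $b$ on $(-1,1)$ and at most $be^{B}$ on the disc, where $B\ge1$. Then its norm is at most $2b$ for $|z|\le\alpha/B$. (In a half-disc, the arc has harmonic measure at most $2|z|$ at $z$.)
\item[(T3)] \emph{Zeros of exponential sums}, \cite[Part III, No.~206.2]{polya}. A sum of $k$ terms $b_\nu e^{-\omega_\nu t}$ with $\omega_\nu\in[0,\Omega]$ either vanishes identically or has at most $k-1+\Omega/\pi$ zeros in the strip $|\operatorname{Im}t|\le1$.
\item[(T4)] \emph{The multihomogeneous B\'ezout bound}, \cite{morgan}. Consider $n+1$ polynomials on $\CC^M\times\CC^N\times\CC$, the $k$-th of degrees at most $(a_k,b_k,e_k)$ in the three groups of variables. Their number of isolated common zeros is at most the coefficient of $X^MY^NZ$ in $\prod_k(a_kX+b_kY+e_kZ)$.
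\item[(T5)] \emph{\L ojasiewicz's inequality}, \cite[Theorem 6.4]{bm}. Let $f,g$ be continuous subanalytic functions on a compact subanalytic set, with $g=0$ wherever $f=0$. Then $|g|\le A|f|^\theta$ for some $A,\theta>0$.
\end{enumerate}

\section{Error analysis}\label{sec:error}

The usual analysis of a Taylor method measures the distance to the true solution, and loses a factor that is exponential in a Lipschitz constant. We measure the level instead. Each step expands the exact level curve through the current point, so errors in the level only add up. The two lemmas below are proved in Appendix \ref{app:error}.

\begin{lem}[Drift of the level]\label{lem:drift}
Let $r>0$ have level $w\in[\mu/2,2\mu]^M$ for the kernel in use.
\begin{enumerate}
\item[(a)] On a step that starts from $r$, we have $\tilde r(t)>0$, $\sum_j\tilde r_j(t)=\sum_jr_j$ and $\|F(\tilde r(t),K(t))-w\|\le H^{-27}$ for all $t\in[t_0,t_1]$.
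\item[(b)] Replacing the kernel by another within $e^{-l}$ of it changes the level of $r$ by at most $H^{-27}$.
\end{enumerate}
\end{lem}

As the level drifts, the curve being expanded changes from step to step. We therefore compare all the steps of a phase with one fixed curve. Let $U:=\{t\in\CC:\dist(t,[0,l])\le1\}$. On $U$, the kernel \eqref{eq:phase} satisfies $|K|\le3$ and $|K'|\le3$. A \emph{reference kernel} for the phase is an entire matrix function $K^0(t)$ that is a kernel for $t\in[0,l]$ and satisfies $|K^0-K|\le\eta$ on $U$.

\begin{lem}[Size of a step]\label{lem:radius}
Suppose that $r>0$ and $\|F(r,K(t_0))-\mu\one\|\le\eta$ at a grid point $t_0$.
\begin{enumerate}
\item[(a)] $\rho\ge\eta/3$.
\item[(b)] Let $K^0$ be a reference kernel, and let $y^0$ be holomorphic on the disc $|t-t_0|<g$, where $g\le1$. Suppose that $y^0(t_0)>0$ and that, on this disc,
\begin{equation}\label{eq:tame}
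G(y^0,K^0)=(\mu\one,\one),\qquad\|y^0\|\le4H,\qquad\|J(y^0,K^0)^{-1}\|\le H^4 .
\end{equation}
Then $\rho\ge g$.
\end{enumerate}
\end{lem}

\begin{prop}[Correctness]\label{prop:correct}
Algorithm \ref{algo} stops after at most $H^{15}$ steps. The hypothesis of Lemma \ref{lem:radius} holds at every grid point. The output is a continuous path of positive distributions, $\eps$-optimal at every $\beta\ge0$.
\end{prop}

\begin{proof}
At $\beta=0$ all the kernel's entries are $1$, and the initial level is exactly $\mu\one$. Call a step, or the change of kernel that follows a phase, an \emph{event}. Suppose that $r$ was positive with a level within $\eta$ of $\mu\one$ at the start of every event so far. By Lemma \ref{lem:radius}(a), each step other than the last of its phase had length at least $\eta/12$. Since $l\le H$ and $n\le H/1000$, the number of events so far is at most
\[
NM\,(12l/\eta+2)\le H^{15}/100 .
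\]
By Lemma \ref{lem:drift}, $r$ remains positive during these events, and its level remains within $\eta/100$ of $\mu\one$. By induction, this holds throughout the run.

Lemma \ref{lem:drift}(a) also keeps the sum of the coordinates at $1+M\mu$. So $\hat r_\beta$ is a distribution, and it is continuous by construction. By Lemma \ref{lem:drift}(b), the level of $(1+M\mu)\hat r_\beta$ for the true kernel $K_\beta$ is within $\eta$ of $\mu\one$. It is thus positive, which means that $c_j<1$ at that vector. As $c_j$ is homogeneous of degree $-1$, we get $c_j(\hat r_\beta,K_\beta)<1+M\mu\le1+\eps$.
\end{proof}

\section{Counting the steps}\label{sec:count}

The bound $H^{15}$ is far from the truth. Steps are short only near a few points of the complex plane, and they grow geometrically on either side of each.

\begin{lem}\label{lem:count}
Let $\II\subseteq[0,l]$ be an interval, $0<a\le1$, and let $\Sigma\subset\CC$ have $E$ points in the strip $|\operatorname{Im}t|\le1$. Suppose that $\rho\ge a\min\{1,\dist(t_0,\Sigma)\}$ at each grid point $t_0\in\II$ of a given phase. Then the phase has $O((E+1)\,l/a)$ grid points in $\II$.
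\end{lem}

\begin{proof}
The function $g(t):=\max\{\eta/3,\ a\min\{1,\dist(t,\Sigma)\}\}$ is $1$-Lipschitz. Consecutive grid points $t_0<t_1$ in $\II$ satisfy $t_1-t_0\ge g(t_0)/4$, and hence $\int_{t_0}^{t_1}dt/g\ge1/5$. On the other hand,
\[
\frac1{g(t)}\le\frac1a\Big(1+\sum_{\omega}\min\Big\{\frac3\eta,\frac1{|t-\omega|}\Big\}\Big),
\]
where $\omega$ runs over the $E$ points. Each summand has integral at most $2+2\ln(3l/\eta)=O(l)$ over $[0,l]$.
\end{proof}

Lemma \ref{lem:radius}(b) asks for bounds on a complex disc, while Lemma \ref{lem:positive} provides them only on the real line. Schottky's theorem closes this gap. Call $y\in\CC^n$ \emph{good} for a complex matrix $K$ if $G(y,K)=(\mu\one,\one)$, the matrix $J=J(y,K)$ is invertible, and none of the $n+n^2$ numbers
\begin{equation}\label{eq:test}
y_a/(2H),\qquad (J^{-1})_{ab}/H^3\qquad(1\le a,b\le n)
\end{equation}
equals $\pm2$. Here $y_a$ is the $a$-th coordinate of $y$. At the positive solution for a kernel, these numbers lie in $[-1,1]$, so that solution is good.

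A set $\Sigma\subset\CC$ is \emph{exceptional} for a reference kernel $K^0$ if the following holds on every open disc that is centered at some $t_0\in[0,l]$ and misses $\Sigma$: there is a holomorphic $y^0(t)$, good for $K^0(t)$ at each $t$, with $y^0(t_0)>0$.

\begin{prop}[Exceptional sets are small]\label{prop:exceptional}
In every phase:
\begin{enumerate}
\item[(a)] $K^0=K$ has an exceptional set whose number of points in $|\operatorname{Im}t|\le1$ is bounded in terms of $N$ and $M$ alone.
\item[(b)] Some reference kernel has an exceptional set of $O\big(n^4\binom nM l\big)$ points.
\end{enumerate}
\end{prop}

The binomial coefficient in (b) accounts for all the complex solutions of $G=(\mu\one,\one)$. Where the positive solution moves little, we can do with the singularities of a linear system, which are far fewer.

\begin{prop}[Slow stretches are cheap]\label{prop:slow}
There is an absolute constant $\alpha_1>0$ with the following property. Let $\kappa:=\alpha_1\sqrt{p_{\min}/M}$, and suppose that $\kappa\ge H^{-15}$. Let $\II$ be an interval of times in one phase, of length at most $\kappa$, over which the path $\ln r^\mu_\beta$ has length at most $\kappa$. Then $\II$ contains $O(n^4l^4)$ grid points.
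\end{prop}

Both propositions are proved in Appendix \ref{app:count}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:correct}, only the bounds on $S$ remain. Let $\Sigma$ be exceptional for a reference kernel, let $t_0$ be a grid point, and put $h:=\min\{1,\dist(t_0,\Sigma)\}$. If $h>0$, apply (T1) to each of the functions \eqref{eq:test} along $y^0$, on the disc of radius $h$ about $t_0$. On the disc of radius $\alpha h$ this gives $\|y^0\|\le4H$ and $\|J^{-1}\|\le2nH^3\le H^4$. So $\rho\ge\alpha h$, by Lemma \ref{lem:radius}(b). There are at most $NM$ phases, and hence Lemma \ref{lem:count} and Proposition \ref{prop:exceptional} give (a) and (b).

For (c), if $\kappa<H^{-15}$ then $S\le H^{15}<1/\kappa$, which suffices. Otherwise, let $V_s$ be the length of $\ln r^\mu_\beta$ over phase $s$. That phase splits into at most $\lceil(l+V_s)/\kappa\rceil$ intervals as in Proposition \ref{prop:slow}. Summing over the phases, $S=O\big(n^4l^4(NMl+V)/\kappa\big)$, which implies (c).
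\end{proof}

\appendix
\part{Deferred proofs}\label{part:proofs}

\section{Proofs for the shifted root}\label{app:shift}

\subsection{Proof of Lemma \ref{lem:positive}, on the positive solution}

The function $\sum_jr_j-\sum_ip_i\ln(Kr)_i-\sum_jw_j\ln r_j$ is strictly convex on the positive orthant. Since $(Kr)_i\le\sum_jr_j$, it tends to $+\infty$ at the boundary and at infinity. So it has exactly one critical point. Its partial derivatives are $1-c_j-w_j/r_j$, so its critical points are the positive solutions of $F=w$.

We have $r_j=w_j+r_jc_j\ge w_j$, and $\sum_jr_j\le1+2M\mu\le2$ by \eqref{eq:sum}. Each row of $K$ contains a $1$, so $(Kr)_i\ge\mu/2$ and $\|y\|\le2H$.

Let $q_{ij}:=\lambda_iK_{ij}r_j$, a row-stochastic matrix. The linear system $J\cdot(ru,\lambda v)=(f,f')$ reads
\[
\diag(w)u-q^\top Pv=f,\qquad v+qu=f' .
\]
Eliminating $v$ gives $(\diag(w)+q^\top Pq)\,u=f+q^\top Pf'$. The matrix on the left is symmetric with eigenvalues at least $\mu/2$, so $J$ is invertible. If $\|(f,f')\|\le1$, then the right-hand side has Euclidean norm at most $2\sqrt M$. Thus $\|u\|\le4H\sqrt M$ and $\|v\|\le5H\sqrt M$. It follows that $\|J^{-1}\|\le10H^2\sqrt M\le H^3$. \qed

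\subsection{Proof of Proposition \ref{prop:cost}, on the cost of implicit derivatives}

Regard all quantities as power series in $z=t-t_0$. The first $l$ coefficients of $K$ cost $O(NMl)$. Evaluating \eqref{eq:G} takes $2NM+n$ products of series, besides linear operations. For $k\ge1$, the $k$-th coefficient of a product $fg$ is
\[
f_0g_k+f_kg_0+\sum_{0<a<k}f_ag_{k-a} .
\]
The sum is coefficient number $k-2$ in the product of $(f-f_0)/z$ and $(g-g_0)/z$. Relaxed multiplication \cite{hoeven} returns each coefficient of a product as soon as the factors are known up to the same index, at a total cost of $O(l\log^2l)$ for the first $l$. So all these sums are available once the coefficients of index less than $k$ are known.

The $k$-th coefficient of $G$ must vanish. It equals $J_0y_k+b_k$, where $J_0:=J(y_0,K(t_0))$ and $b_k$ does not depend on $y_k$. Setting $y_k=0$ yields $b_k$ in $O(NM)$ further operations. We then solve for $y_k$ and update the $k$-th coefficients of $Kr$ and $K^\top P\lambda$.

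The diagonal blocks of $J_0$ are $\diag(w/r)$ and $\diag(Kr)$, both invertible. Eliminate the larger one. Its Schur complement is formed and factored once, in $O(NM\min\{N,M\})$ operations, after which each solve costs $O(NM)$. This proves \eqref{eq:cost}. At a root with $w=0$, eliminate $\diag(Kr)$. The Schur complement is then $D_rF=\diag(r)K^\top\diag(p\lambda^2)K$. Its non-singularity forces $M\le N$, so the same bound holds. \qed

\section{Proofs for the error analysis}\label{app:error}

By \eqref{eq:G}, $G(y,K)-(r,0)$ is linear in $K$ and has norm at most $n|K|\|y\|^2$. Likewise, $J(y,K)$ is a constant matrix plus a term that is bilinear in $(y,K)$ and has norm at most $2n|K|\|y\|$. We use these bounds below.

\subsection{Proof of Lemma \ref{lem:drift}, on the drift of the level}

(a) Write $\tilde y=(\tilde r,\tilde\lambda)$ and $\mathcal E(t):=G(\tilde y(t),K(t))-(w,\one)$. On the complex disc $|t-t_0|\le\rho/2$, the choice of $\rho$ gives $\|\tilde y\|\le10H$. Hence $\|\mathcal E\|\le1+10H+300nH^2\le H^3$ there. The entire function $\mathcal E$ vanishes to order at least $l+1$ at $t_0$. By the Schwarz lemma,
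\[
\|\mathcal E(t)\|\le H^3\,2^{-l-1}\le H^{-27}/2\qquad\text{for }|t-t_0|\le\rho/4 .
\]
In particular, $G_j(\tilde y,K)>0$ on $[t_0,t_1]$ for $j\le M$. As $\tilde r_j$ is a factor of $G_j$, it does not vanish, and so it stays positive. With $q_{ij}:=K_{ij}\tilde r_j/(K\tilde r)_i\in[0,1]$,
\[
F_j(\tilde r,K)=\tilde r_j-\sum_ip_iq_{ij},\qquad G_j(\tilde y,K)=\tilde r_j-\sum_ip_iq_{ij}(1+\mathcal E_{M+i}).
\]
Thus $\|F(\tilde r,K)-w\|\le2\|\mathcal E\|\le H^{-27}$. Finally, $\sum_jr_j$ is constant along the exact level curve, by \eqref{eq:sum}. The same is then true of its Taylor polynomial.

(b) For both kernels, $(Kr)_i\ge\mu/2$, and the two values of $(Kr)_i$ differ by at most $2e^{-l}$. So $K_{ij}/(Kr)_i$ changes by at most $(2H+8H^2)e^{-l}$. As $r_j\le2$, the change in $F_j$ is at most $18H^2e^{-l}\le H^{-27}$. \qed

\subsection{Proof of Lemma \ref{lem:radius}, on the size of a step}

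We need a quantitative form of the implicit function theorem.

\begin{lem}\label{lem:perturb}
Let complex data satisfy $G(y^0,K^0)=(w^0,\one)$, $\|y^0\|\le4H$ and $\|J(y^0,K^0)^{-1}\|\le H^4$. Suppose that $|K|\le3$, and that $|K-K^0|$ and $\|w-w^0\|$ are at most $\zeta$, where $\zeta\le\eta$. Then $G(y,K)=(w,\one)$ has a unique solution with $\|y-y^0\|\le H^7\zeta$. It is real if the data are real, and holomorphic in a parameter if the data are.
\end{lem}

\begin{proof}
Put $J_0:=J(y^0,K^0)$. Consider $x\mapsto x-J_0^{-1}\big(G(y^0+x,K)-(w,\one)\big)$ on the ball $\|x\|\le H^7\zeta\le H^{-5}$. Its derivative has norm at most
\[
H^4\cdot2n\,(3H^{-5}+4H\zeta)\le8n/H\le\tfrac12 .
\]
It moves the center by at most $H^4(16nH^2+1)\zeta\le H^7\zeta/2$. So it is a contraction of the ball. Its iterates from $x=0$ converge uniformly, which gives the last two claims.
\end{proof}

To prove Lemma \ref{lem:radius}(b), let $w$ be the current level and apply Lemma \ref{lem:perturb} at each point of the disc, with $\zeta=\eta$. We obtain a holomorphic $y(t)$ with $G(y,K)=(w,\one)$ and $\|y\|\le5H$. At $t_0$ it is real, and its $r$-coordinates are at least $\mu-H^{-5}>0$. By the uniqueness in Lemma \ref{lem:positive}, $y(t_0)=y_0$. As $J$ is invertible there, the Taylor coefficients of $y$ are the $y_k$ of the algorithm. Cauchy's estimate gives $\|y_k\|g^k\le5H$, and so $\rho\ge g$.

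For (a), argue in the same way with the constant data $y^0=y_0$, $K^0=K(t_0)$ and $w^0=w$. These satisfy the hypotheses of Lemma \ref{lem:perturb} on the disc of radius $\eta/3$, by Lemma \ref{lem:positive} and $|K'|\le3$. \qed

\subsection{Proof of Corollary \ref{cor:errors}, on other measures of error}\label{app:errors}

Let $\hat r$ be $\eps$-optimal and $r$ optimal at $\beta$. Put $\hat Z:=K_\beta\hat r$ and $Z:=K_\beta r$. Then
\begin{equation}\label{eq:two}
\sum_ip_i\frac{Z_i}{\hat Z_i}=\sum_jr_j\,c_j(\hat r,K_\beta)\le1+\eps,\qquad
\sum_ip_i\frac{\hat Z_i}{Z_i}=\sum_j\hat r_j\,c_j(r,K_\beta)\le1 .
\end{equation}

(i) The first claim is Blahut's bound \cite{blahut}, whose proof we recall. Jensen's inequality and \eqref{eq:two} give $\Phi_\beta(\hat r)\le\min\Phi_\beta+\eps$. For the test channel $\hat q$ of $\hat r$,
\[
I(\hat q)+\beta D(\hat q)\le\sum_{i,j}p_i\hat q_{ij}\ln\frac{\hat q_{ij}}{\hat r_j}+\beta D(\hat q)=\Phi_\beta(\hat r).
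\]
Also, $\min\Phi_\beta\le R(D)+\beta D$ for every $D\ge0$. Taking $D=D(\hat q)$ proves the claim. Next, $D(\hat q_\beta)$ is continuous in $\beta$ and is at least $D_{\max}$ at $\beta=0$. It tends to $0$ as $\beta\to\infty$, because $\hat r_\beta$ is eventually constant and positive.

(ii) Adding the inequalities \eqref{eq:two} and subtracting $2$ gives $\sum_ip_i(\hat Z_i-Z_i)^2/(\hat Z_iZ_i)\le\eps$. Now use $\hat Z_iZ_i\le1$.

(iii) Consider the compact semianalytic set of pairs $(\beta,r)$ with $\beta\in\II$, $r$ a distribution, and $(K_\beta r)_i\ge p_i/2$ for all $i$. It contains every $\eps$-optimal pair over $\II$, since $c_j\ge p_i/(K_\beta r)_i$ when $d_{ij}=0$. On this set, $f:=\max_jc_j-1$ is continuous and subanalytic. It is non-negative, as $\sum_jr_jc_j=1$, and it vanishes exactly at the optimal pairs. Apply (T5) with $g$ the distance to the set of optimal pairs. If the optimal marginal is unique, that set is the graph of $\beta\mapsto r_\beta$. The graph is compact and semianalytic, so the function is continuous and subanalytic, and (T5) applies to $g=\|r-r_\beta\|$ as well. \qed

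\section{Proofs for the number of steps}\label{app:count}

\subsection{Proof of Proposition \ref{prop:exceptional}(a), by counting zeros of exponential sums}

Regard $\vartheta=(K,p,H)$ as a vector of independent complex parameters, with $H\ne0$ and $\mu=1/H$. Once denominators are cleared, the condition that $y$ is good consists of polynomial equations and inequations in $(\vartheta,y)$ that depend only on $N$ and $M$. Let $\nu(\vartheta)$ be the number of good points. These are non-singular solutions of $n$ quadratic equations, so $\nu\le2^n$.

The set $\{\nu\ge k\}$ is a projection of the constructible set of parameters together with $k$ distinct good points. By Chevalley's theorem, it is constructible. Hence there is a finite list of polynomials in $\vartheta$, depending only on $N$ and $M$, such that $\nu(\vartheta)$ is determined by which of them vanish at $\vartheta$.

Substitute the actual $p$ and $H$, and the kernel $K(t)$ of \eqref{eq:phase}. Each polynomial becomes an exponential sum in $t$, with no more terms than the polynomial has monomials. Since $a_{ij}\in[0,1]$ for the non-zero entries, its frequencies lie between $0$ and the polynomial's degree. Let $\Sigma$ be the union of the zero sets of those sums that do not vanish identically. By (T3), the number of its points in $|\operatorname{Im}t|\le1$ is bounded in terms of $N$ and $M$.

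On the open set $\CC\setminus\Sigma$, the number of good points is constant. Near any $t$ in this set, each good point extends to a holomorphic branch, by the implicit function theorem. The branches remain good and distinct nearby, so they account for all the good points there. Thus the good points form a covering space of $\CC\setminus\Sigma$. Over a disc this covering is trivial, and the sheet through the positive solution is the required $y^0$. \qed

\subsection{Proof of Proposition \ref{prop:exceptional}(b), by B\'ezout's bound}\label{app:bezout}

Let $\pi(z)$ be the Taylor polynomial of $e^{-z}$ of degree $8l$. For $|z|\le l+1$, both $\pi(z)$ and $-\pi'(z)$ differ from $e^{-z}$ by at most
\[
\sum_{k\ge8l}\frac{(l+1)^k}{k!}\le2\Big(\frac{e(l+1)}{8l}\Big)^{8l}\le2^{-7l}.
\]
As $2^{-7l}<e^{-l}$, the polynomial $\pi$ is positive and decreasing on $[0,l]$, with $\pi(0)=1$. So replacing each entry $e^{-a_{ij}t}$ of \eqref{eq:phase} by $\pi(a_{ij}t)$ defines a reference kernel $K^0$, with
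\begin{equation}\label{eq:poly}
\deg K^0\le8l,\qquad |K^0-K|\le2^{-7l}\ \text{ on }U .
\end{equation}

The set
\[
X:=\{(y,t)\in\CC^{n+1}:\ G(y,K^0(t))=(\mu\one,\one),\ \det J(y,K^0(t))\ne0\}
\]
is a smooth algebraic curve, on which $t$ is everywhere a local coordinate. The positive solutions for $t\in[0,l]$ form a continuous arc, so they lie in one connected component $X_0$. Adding finitely many points to $X_0$ gives a compact Riemann surface $\bar X_0$, on which $t$ and the functions \eqref{eq:test} are meromorphic.

Let $f$ be one of the functions \eqref{eq:test}. If $f$ is constant on $\bar X_0$, then $|f|\le1$. Otherwise, its degree is the number of solutions of $f=\zeta$ in $X_0$ for a generic $\zeta\in\CC$. These are isolated solutions of a system of $n+1$ polynomial equations. The $n$ equations of $X$ have degrees at most $(1,1,8l)$ in $(r,\lambda,t)$. By Cramer's rule, $f=\zeta$ becomes an equation of degrees at most $(n,n,8ln)$. By (T4),
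\[
\deg f\le8ln\,\frac{(n+1)!}{M!\,N!}=8l\,n(n+1)\binom nM .
\]

Let $\Sigma$ consist of the finite values of $t$ at those points of $\bar X_0$ where some function \eqref{eq:test} equals $2$, $-2$ or $\infty$. Then $\Sigma$ has $O(n^4\binom nMl)$ points. At a point of $\bar X_0$ over $\CC\setminus\Sigma$, both $y$ and $J^{-1}$ are finite. Since $JJ^{-1}$ is the identity, $J$ is invertible there. As $X_0$ is closed in $X$, the point belongs to $X_0$, and it is good. Thus the proper map $t$ is unramified over $\CC\setminus\Sigma$, and so it is a covering there. We conclude as in (a). \qed

\subsection{Proof of Proposition \ref{prop:slow}, on slow stretches}

We continue the positive solution to a complex disc by two successive contractions. The first neglects the nonlinearity in $r$, and the second restores it. The constants $C$ below do not depend on $\alpha_1$, which is taken small enough for each of finitely many requirements.

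\paragraph{Relative coordinates.}
Use the polynomial kernel $K^0$ of Section \ref{app:bezout}. Let $y^0(t)=(r^0,\lambda^0)$ be its positive solution of level $\mu\one$. For $t=\beta\delta_s\in\II$ we have $|K^0(t)-K_\beta|\le e^{-l}\le H^{-43}$. By Lemmas \ref{lem:positive} and \ref{lem:perturb}, $\|r^0(t)-r^\mu_\beta\|\le H^{-36}$. Both vectors are at least $\mu$, so their logarithms differ by at most $H^{-35}\le\kappa/2$. Hence each $\ln r^0_j$ varies by at most $2\kappa$ on $\II$. By \eqref{eq:poly}, the non-zero entries of $K^0$ agree with those of $K$ on $U$ up to a relative error of $2^{-5l}$. So their logarithms also vary by at most $2\kappa$ on $\II$, and each $\ln\lambda^0_i$ varies by at most $4\kappa$.

Fix $t_*\in\II$, and put $y^*=(r^*,\lambda^*):=y^0(t_*)$. Write points as $y=y^*(\one+z)$ with $z=(u,v)$, and let $z^0(t)=(u^0,v^0)$ correspond to $y^0(t)$. We have shown that
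\begin{equation}\label{eq:realsmall}
\|z^0(t)\|\le C\kappa\qquad(t\in\II).
\end{equation}
Let $Q_{ij}(t):=\lambda_i^*K^0_{ij}(t)r_j^*$. This matrix is row-stochastic at $t_*$, and $\|Q(t)\|\le2$ for complex $|t-t_*|\le2\kappa$. Define
\[
A(t)z:=(u-HQ^\top Pv,\ v+Qu),\qquad b(t):=\big(\one-H(r^*-Q^\top p),\ \one-Q\one\big),\qquad\phi(\zeta):=\frac{\zeta^2}{1+\zeta}.
\]
Substituting in \eqref{eq:G} and using $1/(1+\zeta)=1-\zeta+\phi(\zeta)$, we find
\begin{equation}\label{eq:factor}
G(y,K^0)-(\mu\one,\one)=\diag\big(\mu(\one+u),\ \one+v\big)\,\big(Az-b-\phi(z)\big).
\end{equation}
For $|\zeta|\le1/20$ we have $|\phi'(\zeta)|\le1/4$ and $|\phi(\zeta)|\le2|\zeta|^2$.

\paragraph{The linear part.}
Introduce the Hilbert norm $\|z\|_*^2:=\mu\sum_j|u_j|^2+\sum_ip_i|v_i|^2$. It satisfies
\begin{equation}\label{eq:norms}
\|z\|_*\le2\|z\|,\qquad\|u\|\le\|z\|_*/\sqrt\mu,\qquad\|v\|\le\|z\|_*/\sqrt{p_{\min}} .
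\end{equation}
For real $t$, the operator $A$ is the identity plus an operator that is skew-adjoint in this norm. So $\|A^{-1}\|_*\le1$. In the normalized coordinate basis, the $n^2$ entries of $A^{-1}$ are rational functions of degree at most $8ln$, bounded by $1$ on the real line. Let $\Sigma$ consist of the endpoints of $\II$ and of the points where some entry equals $\pm2$ or $\infty$. It has $O(n^3l)$ points.

Let $t_0\in\II$ be a grid point with $h:=\dist(t_0,\Sigma)>0$. Note that $h\le\kappa$. All the discs below are centered at $t_0$ and have radius less than $h$, so their real diameters lie in $\II$. By (T1), the entries of $A^{-1}$ are bounded by $2$ on the disc of radius $\alpha h$. By the Schwarz lemma, they are within $1/n$ of their values at $t_0$ on the disc of radius $g:=\alpha h/(3n)$. There, $\|A^{-1}\|_*\le2$.

Put $a:=A^{-1}b$. On the last disc, $\|a\|_*\le CH$. On its real diameter, $a=z^0-A^{-1}\phi(z^0)$ by \eqref{eq:factor}, so $\|a\|_*\le C\kappa$ by \eqref{eq:realsmall}. Since $\ln(H/\kappa)=O(l)$, (T2) gives
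\[
\|a\|_*\le C\kappa\qquad\text{on a disc $B_1$ of radius }g/(Cl).
\]

\paragraph{The first contraction.}
For $t\in B_1$, consider the map $z\mapsto a+A^{-1}(0,\phi(v))$ on the ball $\|z\|_*\le\sqrt{p_{\min}}/40$. There $\|v\|\le1/40$, so the map is $\frac12$-Lipschitz for $\|\cdot\|_*$. It preserves the ball if $\alpha_1$ is small. Its fixed point $z^1=(u^1,v^1)$ is holomorphic on $B_1$, is real for real $t$, and has $\|u^1\|\le\sqrt H$.

For real $t\in B_1$, we have $z^0-z^1=A^{-1}\big(\phi(u^0),\ \phi(v^0)-\phi(v^1)\big)$. Hence
\[
\|z^0-z^1\|_*\le C\sqrt{\mu M}\,\kappa^2+\tfrac14\|z^0-z^1\|_* .
\]
By \eqref{eq:norms}, $\|u^0-u^1\|\le C\sqrt M\kappa^2\le C\kappa$. So $\|u^1\|\le C\kappa$ on the real diameter. A second use of (T2) gives
\[
\|u^1\|\le C\kappa\qquad\text{on a disc $B_2$ of radius }g/(Cl^2).
\]

\paragraph{The second contraction.}
For $t\in B_2$, consider the full map $z\mapsto a+A^{-1}\phi(z)$ on the ball $\|z-z^1\|_*\le\sqrt\mu\,\kappa$. By \eqref{eq:norms}, on this ball $\|u\|\le C\kappa$ and $\|v\|\le1/40+\kappa/\sqrt{p_{\min}}$. For small $\alpha_1$ we thus have $\|z\|\le1/20$, and the map is $\frac12$-Lipschitz. It moves the center by
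\[
\|A^{-1}(\phi(u^1),0)\|_*\le C\sqrt{\mu M}\,\kappa^2\le\sqrt\mu\,\kappa/2 .
\]
So it has a fixed point $z(t)$, holomorphic on $B_2$ and real at $t_0$. By \eqref{eq:factor}, $y:=y^*(\one+z)$ solves $G(y,K^0)=(\mu\one,\one)$. Also, $y(t_0)>0$ and $\|y\|\le4H$.

\paragraph{The Jacobian.}
Differentiating \eqref{eq:factor} at this solution gives
\[
J\diag(y^*)=\diag\big(\mu(\one+u),\ \one+v\big)\,\big(A-\diag\phi'(z)\big).
\]
The last factor has an inverse of $\|\cdot\|_*$-norm at most $4$. Suppose that $J\diag(y^*)(\dot u,\dot v)=f$ with $\|f\|\le1$. By \eqref{eq:norms}, $\|(\dot u,\dot v)\|_*\le16H$ and $\|\dot u\|\le16H^{3/2}$. The last $N$ rows then give $\frac34\|\dot v\|\le2+\|Q\|\|\dot u\|$, so $\|\dot v\|\le45H^{3/2}$. Therefore $\|J^{-1}\|\le90H^{5/2}\le H^4$.

We have verified \eqref{eq:tame} on $B_2$. By Lemma \ref{lem:radius}(b), $\rho\ge h/(Cnl^2)$. Lemma \ref{lem:count} now bounds the number of grid points in $\II$ by $O(n^3l\cdot l\cdot nl^2)=O(n^4l^4)$. \qed

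\section{Proof of the lower bound, Theorem \ref{thm:lower}}\label{app:lower}

It suffices to treat $N=3$ and $M=2$. Larger alphabets are obtained by duplicating letters, and adding up the masses of duplicate reproduction letters does not increase a path's size. The theorem's last sentence follows from \eqref{eq:two} and Jensen's inequality. Throughout, $\eps$ is small, $L=\ln(1/\eps)$ and $\sigma:=\eps^{1/16}$.

\paragraph{The problem.}
We add a rare letter to a binary source with Hamming distortion:
\[
p=\Big(\frac{2-\sigma^2}3,\ \frac{1-2\sigma^2}3,\ \sigma^2\Big),\qquad d=\begin{pmatrix}0&1\\1&0\\\Lambda&0\end{pmatrix}.
\]
Write $\beta=\ln2+t$, $k:=e^{-\beta}$, $r=(1-x,x)$ and $\xi:=(1-k)x$. We use only the window $\sigma^{1/2}\le t\le\sigma^{1/4}$. In the limit $\Lambda=\infty$, the objective $\Phi_\beta$ equals $-p_1\ln(1-\xi)-p_2\ln(k+\xi)-p_3\ln\xi$, up to a term independent of $x$. Its derivative vanishes when $\xi^2-s\xi-\sigma^2k=0$, that is, when
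\begin{equation}\label{eq:hyperbola}
(2\xi-s)^2=\Delta(t),\qquad\text{where}\quad s:=\frac{1+\sigma^2}3(1-e^{-t}),\quad\Delta(t):=s^2+2\sigma^2e^{-t}.
\end{equation}
On the window, the positive root $\xi$ is small, and so it gives a minimizer $x_\infty(t)\in(0,1)$.

The first source letter alone gives $\partial_x^2\Phi_\beta\ge p_1(1-k)^2\ge1/8$, for every $\Lambda$. As $\Lambda\to\infty$, the derivative $\partial_x\Phi_\beta$ converges uniformly for $t$ in the window and $x$ in compact subsets of $(0,1)$. So we can fix a finite $\Lambda$ whose minimizer is within $\sqrt\eps$ of $x_\infty$ on the window. By strong convexity, every $x$ with $\Phi_\beta\le\min\Phi_\beta+\eps$ then satisfies $|x-x_\infty|\le5\sqrt\eps$.

\paragraph{A single piece.}
Let $[u,v]$ be a subinterval of the window, in whose interior the path's second coordinate is a polynomial $x(t)$ of degree $\nu$. We claim that
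\begin{equation}\label{eq:piece}
\nu+1\ge\frac L{60}\,\ln\frac vu .
\end{equation}
This is trivial if $v/u\le1+1/L$, so assume otherwise. Define the entire functions $W:=2(1-k)x(t)-s$ and $\Psi:=W^2-\Delta$. By \eqref{eq:hyperbola}, $|\Psi|\le C\sqrt\eps$ on $[u,v]$.

First, $\Psi$ cannot be small near the origin:
\begin{equation}\label{eq:notsmall}
\max_{|t|\le u}|\Psi(t)|>\sigma^2/2 .
\end{equation}
Indeed, $\Delta(\sigma z)/\sigma^2\to z^2/9+2$ locally uniformly as $\sigma\to0$. The limit has one simple zero inside the circle $|z-3\sqrt2\,\mathrm i|=1$, and its modulus exceeds $0.8$ on that circle. If \eqref{eq:notsmall} failed, then by Rouch\'e's theorem $W(\sigma z)^2$ would have exactly one zero inside the circle, counted with multiplicity. This is impossible for a square.

Next, for $\gamma>0$ let $E_\gamma$ be the Bernstein ellipse $|t-u|+|t-v|\le(v-u)\cosh\gamma$. Choose $\gamma$ by $\cosh\gamma=(v+3u)/(v-u)$, so that $E_\gamma$ contains the disc $|t|\le u$. We have
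\[
(v-u)\cosh2\gamma\le\frac{32v^2}{v-u}\le32(L+1)\sigma^{1/4},
\]
so $E_{2\gamma}$ lies in the unit disc. As $|x(t)|\le1$ on $[u,v]$, Bernstein's inequality gives $|x(t)|\le e^{2\gamma\nu}$ on $E_{2\gamma}$. Thus $|\Psi|\le Ce^{4\gamma\nu}$ there. Under the Joukowski map, $[u,v]$ and the boundaries of $E_\gamma$ and $E_{2\gamma}$ are the images of circles of radii $1$, $e^\gamma$ and $e^{2\gamma}$. By Hadamard's three-circles theorem and the maximum principle,
\[
\max_{E_\gamma}|\Psi|\le C\eps^{1/4}e^{2\gamma\nu}.
\]
Comparing with \eqref{eq:notsmall}, where $\sigma^2=\eps^{1/8}$, we get $\gamma\nu\ge L/20$ for small $\eps$.

Finally, put $\tau:=v/u-1$. Then $\gamma^2/2\le\cosh\gamma-1=4/\tau$ and $\ln(1+\tau)\le\sqrt\tau$. So $\gamma\ln(v/u)\le\sqrt8<3$, and \eqref{eq:piece} follows.

\paragraph{All the pieces.}
Summing \eqref{eq:piece} over the pieces that cover the window, the size of the path is at least $\frac L{60}\ln\sigma^{-1/4}=L^2/3840$. \qed

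\end{document}
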